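# Robust adaptive Metropolis algorithm with heavy-tailed targets: validity and a sharp stability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust adaptive Metropolis (RAM) algorithm of Vihola [Statist. Comput. 22 (2012) 997–1008] was designed for heavy-tailed targets, but its convergence theory covers only light tails and assumes that the adapted matrix is stable. This paper proves the strong law of large numbers for the unmodified algorithm, in any dimension $d\ge2$, for positive targets with smooth regularly varying tails of any index $\nu>0$. Neither symmetry nor unimodality is required. The stability assumption turns out to be false in general. With step sizes of order $n^{-\gamma}$, the matrix converges almost surely to the set of stable points if $\gamma>\beta/(\beta+\nu)$, and is almost surely unbounded if $\gamma<\beta/(\beta+\nu)$. Here $\beta=2$ for a Gaussian proposal and $\beta=1$ for a Cauchy proposal. The strong law holds on both sides of the threshold.

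## 1. Introduction

Markov chain Monte Carlo methods estimate an integral $\pi(f):=\int_{\mathbb R^d}f(x)\pi(x)\,dx$ by the averages $n^{-1}\sum_{k\le n}f(X_k)$ of a simulated process. The random walk Metropolis (RWM) algorithm proposes moves $x\mapsto x+SU$, and is efficient only if the matrix $S$ suits the target density $\pi$. Adaptive algorithms learn $S$ during the run. The Adaptive Metropolis algorithm [7] uses the empirical covariance, which has nothing to estimate when $\pi$ lacks second moments.

Vihola [16] introduced the RAM algorithm for this situation. It stretches or shrinks the proposal in the direction of the latest proposed increment, according to whether the acceptance probability was above or below a prescribed value. Experiments with Cauchy targets led to the conclusion in [16] that the method handles tails of any heaviness.

The theory in [16] does not reach such targets. Its strong law requires compact support or super-exponential tails. It also holds only on the event that the eigenvalues of the adapted matrix stay away from zero and infinity, and this stability was expected to hold very generally. It is still described as unproved in [17], even for multivariate Gaussian targets. The stability results in [2, 13, 15] concern other adaptation rules. The general theory [1, 12] needs uniform control of the transition kernels, or a mechanism that enforces it. The same is true of its extension to polynomially ergodic kernels by Atchadé and Fort [4].

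This paper treats the RAM algorithm with polynomial tails, without truncation and from any starting point. The algorithm is shown to be valid however small the tail index is, but stable only above a threshold in the step size exponent.

The threshold has a simple explanation. Nearly every proposal is accepted in the tails, so there the matrix grows by a constant factor every $1/\eta_n$ steps, where $\eta_n$ is the step size. An excursion of this duration starts with probability about $\eta_n^{1+\nu/\beta}$, and stability depends on whether these probabilities are summable. The ratio $\nu/\beta$ is the polynomial convergence rate found by Jarner and Roberts [8] for the non-adaptive chain on the line.

The main difficulty is that the matrix could degenerate, in which case no uniform mixing estimate is available. We exclude this first, without using any recurrence of the process. The key observation is that the stationary acceptance probability is a positive definite function of the increment. This gives the drift of a nearly singular matrix the right sign, even for a multimodal target.

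Section 2 states the results and Section 3 collects one-step estimates. Section 4 bounds the condition number, and Section 5 proves the strong law. Sections 6 and 7 treat the two sides of the threshold. Section 8 discusses the scope of the results.

## 2. Algorithm and main results

Let $d\ge2$, and write $\hat u:=u/|u|$ and $\alpha(x,y):=\min\{1,\pi(y)/\pi(x)\}$. Fix $\alpha_*\in(0,1)$, a point $X_1\in\mathbb R^d$ and a non-singular matrix $S_1$. For $n\ge2$,

- **(R1)** propose $Y_n:=X_{n-1}+S_{n-1}U_n$, with an independent $U_n\sim q$;
- **(R2)** set $X_n:=Y_n$ with probability $\alpha_n:=\alpha(X_{n-1},Y_n)$, and $X_n:=X_{n-1}$ otherwise;
- **(R3)** set $S_n:=S_{n-1}\big(I+\eta_n(\alpha_n-\alpha_*)\hat U_n\hat U_n^T\big)^{1/2}$.

In [16], $S_n$ is the Cholesky factor of $R_n:=S_nS_n^T$. Since $q$ is spherically symmetric, the law of $(X_n,R_n)_{n\ge1}$ does not depend on the choice of the factor.

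**Assumption 1.** The proposal is either the Student density $q(u)\propto(1+|u|^2)^{-(d+p)/2}$ with $p\ge1$, or the standard Gaussian density, for which we put $p=\infty$. Let $\beta:=\min\{p,2\}$.

**Assumption 2.** The target $\pi$ is positive and continuous, and is $C^1$ outside a compact set. There are $\nu>0$ and a positive $C^2$ function $\pi_\infty$ on $\mathbb R^d\setminus\{0\}$, positively homogeneous of degree $-(d+\nu)$, such that
$$\nabla\log\pi(x)=\nabla\log\pi_\infty(x)+o(1/|x|)\qquad\text{as }|x|\to\infty .$$

**Assumption 3.** The step sizes are $\eta_n=\min\{1,c_0n^{-\gamma}\}$, with $c_0>0$ and $\gamma\in(1/2,1)$.

*Remark 4.* Assumption 2 covers every multivariate Student density
$$\pi(x)\propto\big(1+(x-x_0)^T\Sigma^{-1}(x-x_0)\big)^{-(d+\nu)/2}.$$
It also covers finite mixtures of these, and flat-prior posteriors of a location parameter under Student errors. The target may have any number of modes.

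The *stable points* of the algorithm form the set $\mathcal R:=\{SS^T:\det S\ne0,\ h(S)=0\}$, where
$$h(S):=\int\mathbb E\big[(\alpha(x,x+SU)-\alpha_*)\hat U\hat U^T\big]\pi(x)\,dx,\qquad U\sim q .$$
If $\pi$ is a non-increasing function of $(x-x_0)^T\Sigma^{-1}(x-x_0)$, then $\mathcal R$ consists of a single multiple of $\Sigma$ [16, Section 3].

**Theorem 5.** *Under Assumptions 1–3, each of the following holds almost surely.*

*(i) The condition number of $R_n$ is bounded, and its eigenvalues are bounded away from zero.*

*(ii) If $f$ is measurable and $|f(x)|\le C(1+|x|)^\theta$ for some $\theta<\nu$, then $n^{-1}\sum_{k\le n}f(X_k)\to\pi(f)$.*

*(iii) $n^{-1}\sum_{k\le n}\min\{1,\operatorname{dist}(R_k,\mathcal R)\}\to0$ and $n^{-1}\sum_{k\le n}\alpha_k\to\alpha_*$.*

**Theorem 6.** *Suppose Assumptions 1–3 hold, and let $\gamma_c:=\beta/(\beta+\nu)$.*

*(i) If $\gamma>\gamma_c$, then almost surely $R_n$ is bounded and $\operatorname{dist}(R_n,\mathcal R)\to0$.*

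*(ii) If $\gamma<\gamma_c$, then almost surely $\limsup_n\lambda_{\min}(R_n)=\infty$. The same holds for $\gamma=\gamma_c$ if $q$ is Gaussian and $\pi$ is a Student density.*

*Remark 7.* The range of $\theta$ in Theorem 5 is optimal, since $|x|^\nu$ is not integrable under a Student target.

The heavy-tailed experiments in [16] have $\nu=p=1$ and $\gamma=2/3$. There $\gamma_c=1/2$, so the observed convergence to a multiple of $\Sigma$ does take place. With the same target and step sizes but a Gaussian proposal, as in the description of the algorithm in [10], we have $\gamma=\gamma_c$. The matrix is then almost surely unbounded, although the averages still converge.

## 3. One-step estimates

Assumptions 1–3 are in force from now on, and $c,C$ denote positive constants that may change between occurrences. Let $|S|$ be the Frobenius norm, $\hat S:=S/|S|$ and $\langle x\rangle:=(1+|x|^2)^{1/2}$. Define
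$$r(x,S):=\frac{\langle x\rangle}{|S|},\qquad\bar\alpha(x,S):=\mathbb E\,\alpha(x,x+SU).$$

Let $P_S$ be the RWM kernel with matrix $S$, and let $\mathbb E_n$ and $\mathbb P_n$ be conditional on the history up to time $n$. For a function $\psi(x,S)$, write $\psi_n:=\psi(X_n,S_n)$ and $\Delta\psi_n:=\psi_n-\psi_{n-1}$. In one-step estimates, $n$ is large, and quantities without a time index are evaluated at $(x,S)=(X_{n-1},S_{n-1})$.

We use the Robbins–Siegmund theorem [11] in the following form. Suppose non-negative adapted variables satisfy $\mathbb E_nZ_{n+1}\le(1+a_n)Z_n+b_n-c_n$. Then, almost surely on $\{\sum(a_n+b_n)<\infty\}$, $Z_n$ converges and $\sum c_n<\infty$.

Integrating Assumption 2 along rays and spheres gives, for any $\epsilon>0$ and $|y|\ge|x|$,
$$c\Big(\frac{\langle x\rangle}{\langle y\rangle}\Big)^{d+\nu+\epsilon}\le\frac{\pi(y)}{\pi(x)}\le C\Big(\frac{\langle x\rangle}{\langle y\rangle}\Big)^{d+\nu-\epsilon}.\tag{1}$$
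Consequently,
$$c\,\mathbf 1\{|w|\le2\langle x\rangle\}\le\alpha(x,x+w)\le C\big(1+|w|/\langle x\rangle\big)^{-d-\nu+\epsilon}.\tag{2}$$
The same integration shows that $\alpha(tx,ty)\to\alpha_\infty(x,y):=\min\{1,\pi_\infty(y)/\pi_\infty(x)\}$ as $t\to\infty$, locally uniformly in $x,y\ne0$.

Let $s_1\ge\dots\ge s_d$ be the singular values of $S$, and put $D:=\operatorname{diag}(\min\{1,\langle x\rangle/s_i\})$. By the symmetry of $q$, we may take $S=O\operatorname{diag}(s_i)$ with $O$ orthogonal whenever convenient.

**Proposition 8.** *The following hold uniformly in $(x,S)$.*

*(i) $\bar\alpha\asymp\det D$. In particular, $c\min\{1,r\}^d\le\bar\alpha\le Cr$. Moreover, $\bar\alpha\to1$ as $r\to\infty$.*

*(ii) $\mathbb E[\alpha(x,x+SU)\varphi(|U|)]\le C\bar\alpha\,\mathbb E\varphi(|U|)$ for every non-decreasing $\varphi\ge0$.*

*(iii) Given that the proposal $Y$ is accepted, the probability of $\langle Y\rangle<\epsilon\langle x\rangle$ tends to zero with $\epsilon$.*

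*Proof.* Let $\tilde\alpha(u)$ be the upper bound in (2) with $w=Su$ and $\epsilon=\nu/2$. Substitute $u=Dz$, and split $z=(z',z'')$ according to whether $s_i>\langle x\rangle$ or not. Then $|z'|\le|SDz|/\langle x\rangle\le|z|$ and $|z''|\le|Dz|\le|z|$. Hence
$$c\,\mathbf 1\{|z|\le1\}\le\alpha(x,x+SDz)q(Dz)\le\tilde\alpha(Dz)q(Dz)\le C(1+|z|)^{-d-\min\{1,\nu/2\}}.\tag{3}$$
Thus $\bar\alpha\asymp\mathbb E\tilde\alpha(U)\asymp\det D$. The last claim in (i) holds because $\pi(x+w)/\pi(x)\to1$ uniformly as $|w|/\langle x\rangle\to0$.

The function $\tilde\alpha$ decreases along rays. Given $\hat U$, it is therefore negatively correlated with $\varphi(|U|)$, which proves (ii).

For (iii), put $\sigma:=\min\{1,s_1/\langle x\rangle\}$ and let $\epsilon<1/2$. The event in question requires $\sigma|z|\ge1/2$, and it confines $z_1$ to an interval of length $2\epsilon/\sigma$. By (3), the first requirement is unlikely if $\sigma\le\sqrt\epsilon$, and the second is unlikely otherwise. ∎

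Taking the trace of $R_n$ gives
$$\Delta\log|S_n|^2=\eta_n\mu(X_{n-1},S_{n-1})+\varepsilon_n,\qquad\mu:=\mathbb E\big[(\alpha(x,x+SU)-\alpha_*)|\hat S\hat U|^2\big].\tag{4}$$
Here $\varepsilon_n$ is a martingale difference of size $O(\eta_n)$ plus a term $O(\eta_n^2)$, so $\sum\varepsilon_n$ converges almost surely.

**Proposition 9.** *We have $\mu\le\bar\alpha-\alpha_*/d$. There are $K_0,c_1>0$ such that $\mu\ge c_1$ when $r\ge K_0$. Almost surely, $\liminf|S_n|\ge1/K_0$.*

*Proof.* Since $|\hat S\hat U|^2\le1$ has mean $1/d$,
$$(1-\alpha_*)/d-(1-\bar\alpha)\le\mu\le\bar\alpha-\alpha_*/d.$$
Now use Proposition 8(i). The last claim follows from (4), because $r\ge1/|S|$, $\eta_n\to0$ and $\sum\eta_n=\infty$. ∎

Put $\underline s:=1/(3K_0)$, so that eventually $|S_n|\ge2\underline s$.

We next describe the process far in the tails. With $g:=\hat S^T\nabla\log\pi_\infty(\hat x)$ and $y_-:=\max\{-y,0\}$, Assumption 2 gives
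$$1-\alpha(x,x+|x|\hat Su)=(g\cdot u)_-+o(|u|)\qquad\text{as }|x|\to\infty,\ u\to0.\tag{5}$$
The limiting generator is defined for any matrix $S\neq0$, singular or not, by
$$\mathcal L_SF(x):=\begin{cases}\text{p.v.}\displaystyle\int\big(F(x+Su)-F(x)\big)\alpha_\infty(x,x+Su)|u|^{-d-\beta}du,&\beta<2,\\[2mm]\operatorname{tr}\big(SS^T\nabla^2F(x)\big)+\nabla\log\pi_\infty(x)\cdot SS^T\nabla F(x),&\beta=2.\end{cases}$$

For large $t$, let $e(t):=t^{-1}\mathbb E[|U|;|U|\le t]$. If $\beta<2$, let $b(t):=t^\beta/q(0)$. If $\beta=2$, let $b(t):=2dt^2/\mathbb E[|U|^2;|U|\le t]$. Then $e(t)\asymp1/t$ and $b(t)\asymp t^\beta$, with two exceptions: $e(t)\asymp(\log t)/t$ if $p=1$, and $b(t)\asymp t^2/\log t$ if $p=2$.

Our test functions have the form
$$\psi(x,S)=|S|^\theta\,\ell(|x|/|S|)\,F(\hat x,\hat S).\tag{6}$$
Here $F(x,S)$ is positive and $C^2$ for $x\ne0$ and $|S|=1$, and is homogeneous of degree $a$ in $x$. The function $\ell$ is smooth and non-decreasing, vanishes on $[0,1]$, and equals $ct^a(\log t)^j$ for large $t$, with $j\in\{-1,0,1\}$. We write $\mathcal LF(x,S)$ for $\mathcal L_S$ applied to $F(\cdot,S)$.

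**Proposition 10.** *Suppose either that $a=\beta-1$, or that $0<a<\beta+\nu+1$ and $\hat S$ is confined to a compact set of non-singular matrices. Then $\mathcal LF$ is continuous. As $t:=|x|/|S|\to\infty$, uniformly for $|S|$ bounded away from zero,*
$$\begin{aligned}\frac{\mathbb E_{n-1}\Delta\psi_n}{|S|^\theta}={}&\frac{\ell(t)}{b(t)}\big[\mathcal LF(\hat x,\hat S)+o(1)\big]+\eta_n\frac{1-\alpha_*}{2d}\big[\theta\ell(t)-t\ell'(t)\big]F(\hat x,\hat S)\\&+O\big(\eta_n\ell(t)[e(t)+\eta_n]\big).\end{aligned}\tag{7}$$

The proof is given in Appendix A. Note that $t\sim r$ in this limit.

## 4. Shape of the proposal

We measure the degeneracy of $S$ as follows. Let $L(S)$ be the traceless part of $\log(S^TS)$, and put
$$\kappa(S):=(1+|L(S)|^2)^{1/2},\qquad A(S):=L(S)/\kappa(S).$$

The number $|L(S)|$ is the affine-invariant distance from $I$ to $SS^T/|\det S|^{2/d}$ in the space of positive definite matrices with unit determinant. This space is a Hadamard manifold of bounded curvature, so $\kappa$ has a bounded Hessian there by the comparison theorem. Congruences are isometries of the space. Hence $B\mapsto\kappa(S(I+B))$ has two derivatives bounded uniformly in $S$ and $|B|\le1/2$. Its gradient at zero is $2A(S)$. It follows that $A(S(I+B))=A(S)+O(|B|)$ and
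$$\Delta\kappa_n=\eta_n(\alpha_n-\alpha_*)\hat U_n^TA(S_{n-1})\hat U_n+O(\eta_n^2).\tag{8}$$
As $A$ is traceless, the term with $\alpha_*$ has conditional mean zero.

The drift of $\kappa$ need not be negative at every state. In the tails we correct it by a perturbation, in the manner of the perturbed test functions of [9].

**Proposition 11.** *There are a function $\psi\ge0$ and constants $K,\kappa_1$ such that, for $|S|\ge\underline s$,*

*(i) $\mathbb E_{n-1}[\Delta\kappa_n+\eta_n\Delta\psi_n]\le C\eta_n^2(1+\eta_n\psi)$ if $r>K$ and $\kappa\ge\kappa_1$;*

*(ii) $\psi+\mathbb E_{n-1}[\psi_n+\psi_n^2]\le C\bar\alpha$ if $r\le K$;*

*(iii) $\mathbb E_{n-1}(\Delta\psi_n)^2\le C(1+\eta_n^2\psi^2)$ and $\mathbb E_{n-1}\psi_n^2\le(1+C\eta_n^2)\psi^2+C\bar\alpha$.*

*Moreover, $\eta_n\psi_n\to0$ almost surely.*

*Proof.* By (8), $\mathbb E_{n-1}\Delta\kappa_n=\eta_n\phi+O(\eta_n^2)$, where
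$$\phi:=-\mathbb E\big[(1-\alpha(x,x+SU))\,\hat U^TA\hat U\big].$$
Spherical symmetry gives $\mathbb E[(g\cdot\hat U)_-\hat U\hat U^T]=c_d|g|(I+\hat g\hat g^T)$ with $c_d>0$. Because $p\ge1$, the function $te(t)$ is slowly varying, and $\mathbb P(|U|>\delta t)=o(e(t))$ for every $\delta>0$. So (5) yields
$$\phi=-e(t)\big[c_d\,g^TAg/|g|+o(1)\big],$$
where the quotient is read as zero if $g=0$.

Take $S=O\operatorname{diag}(s_i)$. Then $A$ is diagonal, with entries $A_i=A_1-2\kappa^{-1}\log(s_1/s_i)$, and $|g_i|\le Cs_i/s_1$. Hence $g^TAg\ge A_1|g|^2-C|g|/\kappa$. For $\kappa\ge2$ we have $A_1\ge c$, and therefore
$$\phi\le e(t)\big[-c_2|g|+C/\kappa+o(1)\big].\tag{9}$$

We now construct $F$ of degree $a=\beta-1$ with $\mathcal LF<0$ on the compact set of pairs $(\hat x,\hat S)$ where $g=0$. Fix a possibly singular $S$ with $|S|=1$. Write $x=x'+x''$, with $x'$ in the range of $S$ and $x''$ orthogonal to it. If $g=0$, then
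$$x''\cdot\nabla\log\pi_\infty(x)=x\cdot\nabla\log\pi_\infty(x)=-(d+\nu),$$
so $|x'|^2<M|x''|^2$ for a constant $M$.

Consider $F_0(x):=|x''|^a\omega(|x'|^2/|x''|^2)$, extended by zero to $x''=0$, where $\omega\ge0$ is smooth and compactly supported.

- If $\beta=2$, take $\omega$ affine and strictly decreasing on $[0,M]$. Where $g=0$, we get $\mathcal L_SF_0=2\omega'(0)|x''|^{a-2}<0$.
- If $\beta<2$, take $\omega\le1$ with $\omega=1$ on $[0,M]$. Where $g=0$, the function $u\mapsto F_0(x+Su)$ is non-constant and maximal at zero. Again $\mathcal L_SF_0<0$.

Adding a small multiple of $|x|^a$ makes $F_0$ positive. By continuity and compactness, the resulting function works for all matrices near $S$. A partition of unity in $S$ gives $F$.

By compactness, $\mathcal LF\le-c+C|g|$. After multiplying $F$ by a small constant, $\mathcal LF\le-c_3+c_2|g|$ with $c_3>0$. Define $\psi$ by (6), with $\theta=0$ and $\ell\sim eb$. Thus, for large $t$, $\ell(t)$ is proportional to $\log t$, $t^{p-1}$, $t/\log t$ or $t$, according as $p=1$, $1<p<2$, $p=2$ or $p>2$. In every case,
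$$\ell(t)e(t)\le C,\qquad\ell(t)e(t)=o(t\ell'(t)),\qquad\mathbb E\,\ell(|U|)^2<\infty .$$
For large $r$, (7) gives
$$\mathbb E_{n-1}\Delta\psi_n\le e(t)\big[-c_3/2+c_2|g|\big]+C\eta_n^2\psi .\tag{10}$$
Together with (9), this proves (i).

Since $\ell(t)/t$ is eventually non-increasing, considering $|u|<t/2$ and $|u|\ge t/2$ separately gives
$$|\psi(x+Su,S)-\psi(x,S)|\le C(1+\ell(|u|)).$$
Also, $|\psi(X_n,S_n)-\psi(X_n,S)|\le C\eta_n(1+\psi(X_n,S))$. These bounds give the first inequality in (iii).

In (ii), the contribution of accepted proposals is at most $C\bar\alpha$ by Proposition 8(ii). The remaining terms vanish when $r$ is small, and otherwise they are bounded while $\bar\alpha\ge c$.

The second inequality in (iii) follows from (ii) if $r\le K$. If $r>K$, it follows from the first inequality, (10) and $\ell e\le C$.

Finally, $\eta_n^2/\eta_{n-1}^2\le1-c/n$ for large $n$. By (iii) and the Robbins–Siegmund theorem, $\eta_n^2\psi_n^2$ converges and $\sum\eta_n^2\psi_n^2/n<\infty$. So the limit is zero. ∎

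When $r\le K$, the drift becomes negative after averaging over sufficiently many accepted moves.

**Proposition 12.** *Run the RWM chain with a fixed matrix $S$ from $x$, and let $v_1,v_2,\dots$ be the directions $\hat U$ of its accepted proposals. For any $K$ and $M$ there are $\kappa_2$ and $J_0$ with the following property. If $r(x,S)\le K$ and $\kappa(S)\ge\kappa_2$, then for some $1\le J\le J_0$,*
$$\mathbb E\sum_{i=1}^Jv_i^TA(S)v_i\le-M\sqrt J .$$

*Proof.* Consider any sequence of pairs $(x,S)$ with $r\le K$ and $\kappa\to\infty$. Arguing by contradiction, it is enough to find a subsequence along which each $\mathbb E\,v_i^TAv_i$ converges, and the Cesàro means of the limits have a negative upper limit.

*The limiting chain.* Take $S=O\operatorname{diag}(s_i)$ and $\sigma_i:=s_i/\langle x\rangle$. Pass to a subsequence along which $O$, $A$, $D$, $D/|D|$ and $x/\langle x\rangle$ converge, and $\langle x\rangle$ and the $\sigma_i$ converge in $[0,\infty]$. We use the same letters for the limits.

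In the limit, $\sigma_i=\infty$ for $i\le j$, $0<\sigma_i<\infty$ for $j<i\le k$, and $\sigma_i=0$ for $i>k$. Here $k\ge1$, since $r\le K$. The limit $A=\operatorname{diag}(A_i)$ is traceless and non-zero, with non-increasing entries. Two entries coincide whenever the ratio of the corresponding singular values stays bounded above and below.

Write the accepted innovations as $Dz_1,Dz_2,\dots$, and divide positions by $\langle x\rangle$. In the limit, only the first $k$ coordinates of each $z_i$ move the chain. The rescaled target converges, up to a constant factor, either to a dilate of $\pi$ or to $\pi_\infty$. Let $\varrho$ be its restriction to the $k$-dimensional affine subspace on which the chain moves, expressed in these coordinates.

The function $\varrho$ on $\mathbb R^k$ is positive and continuous, except for at most one pole. It is integrable away from the pole and vanishes at infinity. If there is a pole, $\varrho$ is homogeneous of degree $-(d+\nu)$ about it, and the chain does not start there.

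The limiting chain moves from $y\in\mathbb R^k$ to $y+w$, where $z=(w,w')\in\mathbb R^k\times\mathbb R^{d-k}$ has density proportional to
$$\min\{1,\varrho(y+w)/\varrho(y)\}\,q(Dz).$$
The normalising constants converge by (2) and dominated convergence. By Scheffé's lemma, $(z_1,\dots,z_J)$ converges in total variation for every $J$.

If $k=d$, the limiting directions are supported on coordinates $i$ for which $s_i/s_d$ stays bounded. Each $v_i^TAv_i$ then tends to $A_d<0$, and we are done.

Suppose $k<d$. Let $\bar A$ be the mean of $A_{j+1},\dots,A_d$, and let $A'$ be the mean of $A_{k+1},\dots,A_d$. Then $A'<0$ and $\bar A\le0$, with $\bar A<0$ if $j\ge1$. Write $Dz=(0,u)$, where $u=(u',w')\in\mathbb R^{k-j}\times\mathbb R^{d-k}$. The law of $w'$ given $w$ is spherically symmetric. Under expectations, we may therefore replace $v^TAv$ by
$$\bar A-(A_k-A')\frac{N(u)}{|u|^2},\qquad N(u):=\frac{k-j}{d-j}|u|^2-|u'|^2 .$$
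Let $\varphi(y)$ be the mean of this quantity for a move from $y$.

The limiting chain has a positive transition density, and it is reversible with respect to
$$\mathfrak m(dy):=\Big(\int\min\{\varrho(y),\varrho(y+w)\}\,q(Dz)\,dz\Big)dy .$$
Its invariant functions in $L^2(\mathfrak m)$ are therefore constant, and its law after one move is absolutely continuous. We apply the mean ergodic theorem in $L^2(\mathfrak m)$, approximating that law by square integrable densities.

*The case of finite $\mathfrak m$.* The Cesàro means converge to $\mathfrak m(\varphi)/\mathfrak m(1)$. Put
$$\Gamma(w):=\int q(0,u)\frac{N(u)}{|u|^2}\,dw',\qquad E_s:=\{\varrho>s\}.$$
Writing the minimum as an integral over level sets gives
$$\mathfrak m(\varphi)=\bar A\,\mathfrak m(1)-(A_k-A')\int_0^\infty\!\!\int_{E_s}\!\int_{E_s}\Gamma(y'-y)\,dy\,dy'\,ds .$$
If $j=k$, then $\Gamma=0$ and $\bar A<0$, so $\mathfrak m(\varphi)<0$.

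Let $j<k$. The function $q(0,u)/|u|^2$ is completely monotone in $|u|^2$, so it is a positive mixture of Gaussians $e^{-t|u|^2}$. Since $N$ is a traceless quadratic form, the Fourier transform of $N(u)e^{-t|u|^2}$ is a positive multiple of $-N(\xi)e^{-|\xi|^2/4t}$ (Hecke's identity). This is positive at $\xi=(\xi',0)$ with $\xi'\ne0$. Hence $\Gamma$, as an integrable function of $u'$, has a positive Fourier transform off the origin.

Integrate out the first $j$ coordinates and apply Plancherel's theorem. The double integral over $E_s$ is then positive whenever $E_s$ has positive measure. If $j\ge1$, then $\bar A<0$ and $A_k\ge A'$. If $j=0$, then $A_k=A_1>A'$. In both cases $\mathfrak m(\varphi)<0$.

*The case of infinite $\mathfrak m$.* The expected fraction of time spent in any set of finite measure tends to zero. The measure $\mathfrak m$ is locally finite away from the pole. If $j=0$, it is bounded by $C\varrho(y)\,dy$, and so it is finite near infinity. It thus suffices to show that $\varphi$ has a negative limit at the pole, and also at infinity when $j\ge1$.

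At distance $\epsilon$ from the pole, the normalising constant of a move is at least $c\epsilon^k$. For fixed $\delta$, moves with $|w|>\delta$ contribute $O(\epsilon^{d+\nu})$ to it. So $w\to0$ in probability, and $\varphi\to A'<0$.

Let $j\ge1$ and $|y|\to\infty$, and divide the first $j$ coordinates of $w$ by $|y|$. The acceptance probability becomes independent of the other coordinates, and (2) supplies domination and a lower bound. Hence $u$ is asymptotically spherically symmetric, and $\varphi\to\bar A<0$. ∎

*Proof of Theorem 5(i).* By Proposition 9, it suffices to show that $\kappa_n$ is bounded. Let $\psi$ and $K$ be as in Proposition 11, and let $\chi_k$ be the indicator of acceptance at step $k$.

Suppose $r_n\le K$. Let $n'$ be a bounded stopping time such that at most $J\ge1$ proposals are accepted in $(n,n']$, and $|S_k|\ge\underline s$ on $[n,n']$. Then $\mathbb E_n\sum_{n<k\le n'}\bar\alpha_{k-1}=\mathbb E_n\sum_{n<k\le n'}\chi_k\le J$. By Proposition 11(ii)–(iii) and optional stopping,
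$$\mathbb E_n\psi_{n'}^2\le M^2J,\tag{11}$$
with $M$ independent of $J$. Apply Proposition 12 with $M+1$ in place of $M$, and put $\kappa_0:=\max\{\kappa_1,\kappa_2\}$.

Call a time $n$ *regular* if $\kappa_n\ge\kappa_0$, $|S_n|\ge2\underline s$ and $\eta_n\psi_n\le1$. For a small $\delta>0$, divide time into consecutive blocks $(n,n']$ as follows.

- If $n$ is regular, $r_n\le K$ and $\bar\alpha_n>\eta_n/\delta^2$, the block is *long*. Let $J$ be the least integer given by Proposition 12 for $(X_n,S_n)$. The block ends at the $J$th acceptance, or after $\lfloor\delta/\eta_n\rfloor$ steps if that is sooner.
- Otherwise $n'=n+1$.

We compare a long block with the chain whose matrix is frozen at $S_n$. In the block, $S_k=S_n(I+B_k)$ with $|B_k|\le C\delta$. Given the past and an acceptance at step $k+1$, the vector $u=S_n^{-1}(X_{k+1}-X_k)$ has density proportional to
$$\alpha(X_k,X_k+S_nu)\,q\big((I+B_k)^{-1}u\big).$$
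These laws are uniformly tight by Proposition 8(ii), and $q((I+B_k)^{-1}u)/q(u)\to1$ locally uniformly as $\delta\to0$. They are therefore uniformly close in total variation to the laws for the frozen chain.

By Proposition 8(i) and (iii), with probability tending to one as $\delta\to0$, we have $\bar\alpha_k\ge\sqrt\delta\,\bar\alpha_n\ge\eta_n\delta^{-3/2}$ throughout the block. So the probability of reaching the time limit before the $J$th acceptance tends to zero.

In addition, $A(S_k)=A(S_n)+O(\delta)$ in the block, and $\eta_k/\eta_n\to1$ there as $n\to\infty$. Since $J\le J_0$, we can fix $\delta$ so that every sufficiently late long block satisfies
$$\mathbb E_n\sum_{n<k\le n'}\eta_k\chi_k\hat U_k^TA(S_{k-1})\hat U_k\le-M\sqrt J\,\eta_n .\tag{12}$$

Put $Z_n:=\kappa_n+\eta_n\psi_n$ and $\xi_n:=\mathbb E_n\sum_{n<k\le n'}\eta_k^2$. We claim that every late block starting at a regular time satisfies
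$$\mathbb E_n[Z_{n'}-Z_n]\le C\xi_n,\qquad\mathbb E_n(Z_{n'}-Z_n)^2\le C\xi_n .\tag{13}$$

- If $r_n>K$, use (8) and Proposition 11(i) and (iii).
- If $r_n\le K$ and $\bar\alpha_n\le\eta_n/\delta^2$, use (8) and Proposition 11(ii). The drift is at most $C\eta_n\bar\alpha_n+C\eta_n^2$.
- In a long block, (8) expresses $\kappa_{n'}-\kappa_n$ as the sum in (12), plus a martingale with increments $O(\eta_k)$, plus $O(\sum\eta_k^2)$. The sum in (12) is bounded by $J_0\eta_n$ in absolute value. Now use (11) and (12).

The sum of $\xi_n$ over all blocks has finite expectation. By (13) and martingale convergence, the total increment of $Z$ over any run of consecutive blocks with regular starting times is at most $o(1)$, as the start of the run tends to infinity.

Almost surely, a late time can fail to be regular only because $\kappa_n<\kappa_0$, and then $Z_{n+1}\le\kappa_0+1$. So $Z$ is bounded at the ends of the blocks. Within a block, $\kappa$ changes by a bounded amount. ∎

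## 5. Validity

By Theorem 5(i), it is enough to argue on the event $\{\sup_n\kappa_n\le\bar\kappa\}$, for an arbitrary constant $\bar\kappa$. In this section and the next, we work on that event. One-step estimates are for $\kappa\le\bar\kappa$ and $|S|\ge\underline s$, and constants may depend on $\bar\kappa$.

We need drift functions with the optimal range of exponents. The following result is proved in Appendix B.

**Proposition 13.** *Let $0<a<\beta+\nu+1$ with $a\ne\beta+\nu$, and fix a compact set of non-singular matrices of unit norm. There is a function $F$ of degree $a$, as in (6), such that $\mathcal LF(x,S)$ has the strict sign of $a-\beta-\nu$ for all $x\ne0$ and all $S$ in this set.*

For $\lambda\in(0,1)$, let $\operatorname{Av}_n^\lambda(y_k)$ denote the average of $y_k$ over the window $n\le k<n+\lceil n^\lambda\rceil$. By Azuma's inequality and the Borel–Cantelli lemma, these averages tend to zero almost surely for bounded martingale differences.

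Call a path *$\lambda$-tight* if for every $\epsilon>0$ there is a compact set $\mathcal K\subset\mathbb R^d\times GL_d$ with
$$\limsup_n\operatorname{Av}_n^\lambda\big(\mathbf 1\{(X_k,S_k)\notin\mathcal K\}\big)\le\epsilon.$$
The next two results are proved in Appendix C.

**Proposition 14.** *Let $W_n,y_n\ge0$ be adapted. Almost surely on the event that $\mathbb E_nW_{n+1}\le W_n-y_n+C$ for all large $n$, we have $W_n=O(n^{1+\epsilon})$ for every $\epsilon>0$. Where in addition $W_n=O(n^{\lambda_0})$, with $0<\lambda_0<\lambda<1$, the averages $\operatorname{Av}_n^\lambda(y_k)$ are almost surely bounded.*

**Proposition 15.** *Let $H(x,S)$ be bounded and measurable, with $S\mapsto H(\cdot,S)$ continuous in the supremum norm. For almost every $\lambda$-tight path,*
$$\operatorname{Av}_n^\lambda\big(H(X_k,S_k)-\pi(H(\cdot,S_k))\big)\to0 .$$

We now establish tightness. The combination of a drift function for $x$ with a function of the parameter divided by the step size follows Andrieu, Tadić and Vihola [2].

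**Proposition 16.** *(i) For every $\theta\in(0,\nu)$ there is $\lambda<1$ such that $\operatorname{Av}_n^\lambda(|S_k|^\theta+\langle X_k\rangle^\theta)$ is almost surely bounded.*

*(ii) For every $\lambda\in(\gamma_c,1)$ there is $\theta>0$ such that $\operatorname{Av}_n^\lambda(r_k^\theta)$ is almost surely bounded.*

*Proof.* For $\theta\in(0,\nu)$, take $F$ from Proposition 13 with $a=\beta+\theta$. Let $V:=\ell(|x|/|S|)F(\hat x,\hat S)$, with $\ell(t)=t^a$ for large $t$. By (7), for large $r$,
$$\mathbb E_{n-1}\Delta V_n\le-cr^\theta,\qquad|S|^{-\theta}\,\mathbb E_{n-1}\Delta(|S_n|^\theta V_n)\le-cr^\theta .\tag{14}$$
Both left sides are bounded for bounded $r$, and tend to zero as $r\to0$. Indeed, accepted proposals contribute at most $C\,\mathbb E[\alpha(x,x+SU)(1+|U|)^a]$, to which (2) and dominated convergence apply. The other terms vanish for small $r$.

Applying Proposition 14 with an exponent $\theta'\in(\theta,\nu)$ gives $r_n^{\beta+\theta'}=O(n^{1+\epsilon})$. Hence $V_n=O(n^{\lambda_0})$, with $\lambda_0=(1+\epsilon)(\beta+\theta)/(\beta+\theta')$. This exponent can be made arbitrarily close to $\gamma_c$. Proposition 14 now gives (ii).

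For (i), we must also control the states where $|S|$ is large and $r$ is moderate. From these states, the chain can jump far inwards. Put $\tau:=\min\{N,r^{-d}\}$. We claim that, for $K\ge1$ and all sufficiently large $N$,
$$P_S\tau-\tau\ge-C_0+c_K(\log N)\,\mathbf 1\{1/K\le r\le K,\ |S|\ge N\},\tag{15}$$
where $C_0$ does not depend on $K$ or $N$.

To see this, write $P_S\tau-\tau=\mathbb E[\alpha(x,Y)\tau(Y,S)]-\bar\alpha\tau$. Since the condition number is bounded, Proposition 8(i) gives $\bar\alpha\tau\le C_0$. On the set in (15), consider $z:=Y/|S|$ in the annulus $N^{-1/d}\le|z|\le1/K$. There, the density of $z$ and the acceptance probability are bounded below independently of $N$, and $\tau(Y,S)\ge c|z|^{-d}$. Integration proves (15).

Now define
$$W_n:=|S_n|^\theta\big(\eta_n^{-1}+V_n-\delta\tau_n\big),$$
which is non-negative for large $n$. Consider $|S|^{-\theta}\mathbb E_{n-1}\Delta W_n$. Because $\eta_n^{-1}-\eta_{n-1}^{-1}\to0$, the first term contributes $\theta\mu/2+o(1)$ as $n\to\infty$.

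By Proposition 9 and (14), we can choose $K$ so that the first two terms together contribute at most $-c(1+r^\theta)$ for $r\notin[1/K,K]$. For $r\in[1/K,K]$, their contribution is bounded. The third term contributes $-\delta(P_S\tau-\tau)+o(1)$. Choose $\delta$ small and then $N$ large. By (15),
$$\mathbb E_{n-1}\Delta W_n\le-c\big(|S|^\theta+\langle x\rangle^\theta\big)+C .$$

It remains to bound the growth of $W_n$. The last inequality with $\theta'\in(\theta,\nu)$, together with Proposition 14, gives
$$\eta_n^{-1}|S_n|^{\theta'}+|S_n|^{\theta'}r_n^{\beta+\theta'}=O(n^{1+\epsilon}).$$
Since $|S_n|$ is bounded below, it follows that
$$W_n=O\big(n^{\gamma+(1+\epsilon-\gamma)\theta/\theta'}+n^{(1+\epsilon)(\beta+\theta)/(\beta+\theta')}\big).$$
Both exponents are less than one for small $\epsilon$. Proposition 14 gives (i). ∎

*Proof of Theorem 5(ii).* We may assume $f\ge0$ and $\theta\ge0$. Apply Proposition 16(i) with an exponent in $(\theta,\nu)$. It shows that the path is $\lambda$-tight for some $\lambda<1$, and that
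$$\lim_{M\to\infty}\limsup_n\operatorname{Av}_n^\lambda\big((f(X_k)-M)_+\big)=0 .$$
Proposition 15 applied to $\min\{f,M\}$ then gives $\operatorname{Av}_n^\lambda(f(X_k))\to\pi(f)$. The windows starting at the times $n_{i+1}:=n_i+\lceil n_i^\lambda\rceil$ partition the time axis, and $n_{i+1}/n_i\to1$. The claim follows. ∎

## 6. Stable points

The Lyapunov function in [16] is specific to elliptically symmetric targets. We use one that exists for every target. It is an integral over the proposal ellipsoid, and its first variation is of the kind used for maximal intersection positions in [3].

**Proposition 17.** *The set $\mathcal R$ is non-empty. There are smooth functions $w_\pi\ge0$ and $m_\pi>0$ on $GL_d$, with $m_\pi$ bounded, such that uniformly in $S$ and $|B|\le1/2$,*
$$w_\pi(S(I+B))=w_\pi(S)-2m_\pi(S)\operatorname{tr}(Bh(S))+O(|B|^2).$$

*Proof.* The function
$$\Lambda(w):=\mathbb E\int\min\{\pi(x),\pi(x+|U|w)\}\,dx$$
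is continuous, equals one at the origin, and vanishes at infinity. We have $h(S)=\mathbb E[(\Lambda(S\hat U)-\alpha_*)\hat U\hat U^T]$.

Let $\mathbb B$ be the unit ball, and define $G(S):=\int_{S\mathbb B}(\Lambda(w)-\alpha_*)\,dw$. Differentiating with respect to the domain gives
$$\frac{d}{dt}G(S(I+tB))\Big|_{t=0}=|\partial\mathbb B|\,|\det S|\operatorname{tr}(Bh(S)).$$

In $\mathbb E[\alpha(x,x+S(I+B)U)\hat U\hat U^T]$, a change of variables moves all dependence on $B$ to the kernel $q(u)\hat u\hat u^T$. This expectation is therefore smooth in $B$, with derivatives bounded uniformly in $(x,S)$. So $h$ and $G$ are smooth, and the first two derivatives of $B\mapsto G(S(I+B))$ are $O(|\det S|)$.

Let $\mathbb B_0$ be a ball outside which $\Lambda\le\alpha_*/2$. Then
$$G(S)\le|S\mathbb B\cap\mathbb B_0|-\tfrac12\alpha_*|S\mathbb B| .$$
Hence $w_\pi:=\log(1+|\mathbb B_0|-G)$ has the stated properties.

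Finally, $G(\epsilon I)>0$ for small $\epsilon$. On $\{G\ge G(\epsilon I)\}$, the last display bounds $|\det S|$ from above and $s_d$ from below. So $G$ attains its maximum, and $h$ vanishes there. ∎

The proposition gives
$$\Delta w_\pi(S_n)=-\eta_nm_\pi(S_{n-1})(\alpha_n-\alpha_*)\hat U_n^Th(S_{n-1})\hat U_n+O(\eta_n^2).\tag{16}$$
The conditional mean of the main term is $-\eta_nH(X_{n-1},S_{n-1})$, for a function $H$ that satisfies the hypotheses of Proposition 15. Moreover,
$$\pi(H(\cdot,S))=m_\pi(S)|h(S)|^2=:\Phi(S).$$

*Proof of Theorem 5(iii).* By Propositions 15 and 16(i), $n^{-1}\sum_{k\le n}(H_k-\Phi(S_k))\to0$. Summation by parts gives
$$\sum_{k\le n}\eta_{k+1}\big(H_k-\Phi(S_k)\big)=o(n^{1-\gamma}).$$
Since $w_\pi\ge0$, (16) and martingale convergence show that $\sum_{k\le n}\eta_{k+1}H_k$ is bounded above. Hence $n^{-1}\sum_{k\le n}\Phi(S_k)\to0$. Tightness and continuity now give the first claim, and also $n^{-1}\sum_{k\le n}|h(S_k)|\to0$.

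The second claim follows by applying Proposition 15 to $\bar\alpha$. Indeed, $\pi(\bar\alpha(\cdot,S))=\alpha_*+\operatorname{tr}h(S)$, and $\alpha_k-\bar\alpha_{k-1}$ is a bounded martingale difference. ∎

*Proof of Theorem 6(i).* Choose $\lambda\in(\gamma_c,\gamma)$, and consider the consecutive windows starting at $n_{i+1}=n_i+\lceil n_i^\lambda\rceil$. Put $\epsilon_i:=\eta_{n_i}n_i^\lambda$. Then $\epsilon_i\to0$ and $\sum\epsilon_i=\infty$. In the $i$th window, $S_{n_i}^{-1}S_k=I+O(\epsilon_i)$.

The function $\tau$ in (15) is bounded, and the update of $S$ changes it by $O(\eta_k)$. The window averages of $P_S\tau-\tau$ therefore tend to zero, so that
$$\limsup_n\operatorname{Av}_n^\lambda\big(\mathbf 1\{1/K\le r_k\le K,\ |S_k|\ge N\}\big)\le\frac{C_0}{c_K\log N}.$$
For large $K$, the fraction of times with $r_k>K$ is small by Proposition 16(ii). At times with $r_k<1/K$, we have $\bar\alpha_k\le C/K$. Taking first $K$ and then $N$ large, both depending on the path, we obtain
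$$\limsup_n\operatorname{Av}_n^\lambda\big(\bar\alpha_k\mathbf 1\{|S_k|\ge N\}\big)<\frac{\alpha_*}{2d}.$$
By Proposition 9, the total drift in (4) is negative over every late window that starts with $|S_{n_i}|\ge2N$. Thus $|S_n|$ is bounded. The matrices stay in a compact subset of $GL_d$, and the path is $\lambda$-tight.

Proposition 15 and (16) now give
$$w_\pi(S_{n_{i+1}})-w_\pi(S_{n_i})=-\epsilon_i\big(\Phi(S_{n_i})+o(1)\big).$$
The rest is a standard argument [5]. The critical points of $w_\pi$ are the zeros of $\Phi$. Hence $w_\pi(S_{n_i})$ crosses any regular value upwards only finitely often. Regular values are dense by Sard's theorem, so $w_\pi(S_{n_i})$ converges.

Suppose $\Phi>0$ at a limit point of $(S_{n_i})$. Since $|S_{n_{i+1}}-S_{n_i}|\le C\epsilon_i$, each late visit close to that point is followed by a decrease of $w_\pi$ by a fixed amount. This contradicts convergence. So every limit point of $R_n$ lies in $\mathcal R$. ∎

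## 7. Instability

*Proof of Theorem 6(ii).* Fix $T>0$ and a compact set $\mathcal K\subset\mathbb R^d\times GL_d$. Consider a large time $n$ with $(X_n,S_n)\in\mathcal K$, and put $m:=\lceil T/\eta_n\rceil$. Up to time $n+m$, the matrices stay in a deterministic compact subset of $GL_d$ that depends only on $T$ and $\mathcal K$. Constants below may depend on both.

If $\gamma<\gamma_c$, choose $a\in(\beta+\nu,\beta+\nu+1)$ with $\gamma a<\beta$. Propositions 10 and 13 give a function $V\ge0$ and a constant $K$ such that $V$ is bounded on $\{r\le K\}$, and
$$V\asymp r^a,\qquad\mathbb E_{k-1}V_k\ge(1-C\eta_k)V_{k-1}\qquad\text{when }r>K.\tag{17}$$

In the critical case, put $a:=2+\nu$, so that $\gamma a=\beta$. For a Gaussian proposal and a Student target, the $o(1)$ in (7) is $O(1/t)$ when $F$ is smooth; see Appendix A. Direct calculation gives
$$\mathcal L_S|S^{-1}x|^{a'}=a'(a'-2-\nu)|S^{-1}x|^{a'-2}.$$
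Using this for $a'=a$ and $a'=a-1/2$, we see that $V:=(|S^{-1}x|^a-|S^{-1}x|^{a-1/2})_+$ satisfies (17).

Enlarge $K$ so that $K\ge K_0$ and $r\le K$ on $\mathcal K$. Let $\mathcal E_n$ be the event that $r_k>K$ for all $n<k\le n+m$. We show that
$$\mathbb P_n(\mathcal E_n)\ge c/n .\tag{18}$$

*Returning takes long.* Let $\omega$ be a smooth function with values in $[0,1]$, equal to one near the origin. Take its support so small that $\omega_L(x):=\omega(x/L)$ vanishes whenever $r\ge L$ and $L$ is large. Where $\nabla\omega_L\ne0$, we have $1-\alpha(x,x+SU)\le C|U|/L$. By Taylor's formula and the symmetry of $U$,
$$|P_S\omega_L-\omega_L|\le C\,\mathbb E\min\{1,|U|^2/L^2\}\le C/b(L).$$
From a state with $r\ge L$, the probability of reaching $\{r\le K\}$ by time $n+m$ is therefore at most $Cm/b(L)$. We make this at most $1/2$ by taking $L\asymp n^{\gamma/\beta}$, with an extra factor $\sqrt{\log n}$ if $p=2$. In all cases, $L^a\le Cn$.

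*Leaving is likely enough.* Let $\sigma$ be the first time $k>n$ at which $r_k\le K$, or $r_k\ge L$, or $k=n+m$. On $\{r_{n+1}>K\}$, (17) and optional stopping give $\mathbb E_{n+1}V_\sigma\ge cV_{n+1}$. For any fixed $M$, the probability that $V_{n+1}\ge M$ is bounded below. Taking $M$ large, we obtain
$$\mathbb E_n[V_\sigma;\,r_\sigma>K]\ge c .$$

To control the overshoot, take $M'$ large, and consider a step from a state with $r<L$ to a point with $|y|\ge M'L$. Such a step ends at $r\ge L$. For a Student proposal, its density is comparable to $\pi(y)|y|^{-d-p}/\pi(x)$. By (1),
$$\mathbb E_{k-1}[V_k;\,|X_k|\ge M'L]\le CL^a\,\mathbb P_{k-1}(|X_k|\ge M'L).$$
For a Gaussian proposal, the left side is $O(e^{-cL^2})$. In both cases, summing over the steps gives
$$\mathbb E_n[V_\sigma;\,r_\sigma>K]\le CL^a\,\mathbb P_n(r_\sigma>K)+o(1).$$
Hence $\mathbb P_n(\mathcal E_n)\ge\frac12\mathbb P_n(r_\sigma>K)\ge cL^{-a}$, which proves (18).

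*Conclusion.* By Proposition 16(i), almost every path visits some member $\mathcal K$ of a fixed sequence of compact sets with positive lower density. The sum of $1/n$ over these visits diverges. The event $\mathcal E_n$ is determined by the time of the next visit to $\{r\le K\}$. Lévy's conditional Borel–Cantelli lemma, applied along the visits to that set, shows that $\mathcal E_n$ occurs infinitely often.

On $\mathcal E_n$, (4) and Proposition 9 give
$$\log|S_{n+m}|^2\ge\log\underline s^2+c_1T-o(1).$$
The constant $c_1$ does not depend on $T$, and $T$ is arbitrary. So $\limsup|S_n|=\infty$, and Theorem 5(i) transfers this to the smallest eigenvalue. ∎

## 8. Discussion

For regularly varying targets, the RAM algorithm has the robustness for which it was designed. Its averages converge and its acceptance rate is coerced, without any safeguard. Stability is a separate property and can fail. When it does, the shape of the proposal stays non-degenerate, and the large deviations of the scale occupy a vanishing fraction of the time. If convergence of the matrix is wanted, it can be obtained by taking $\gamma$ close to one. With a Cauchy proposal and $\nu\ge1$, every $\gamma\in(1/2,1)$ suffices.

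Some cases are not covered. The critical exponent is settled only for Gaussian proposals with Student targets. For proposals with $p<1$, long rejected jumps dominate the adaptation of the shape in the tails, and (9) no longer applies. Assumption 2 also excludes targets whose decay exponent depends on the direction, such as products of univariate Student densities.

## Appendix A. Expansion in the tails

*Proof of Proposition 10.* Put $u:=U/t$, so that $x+SU=|x|(\hat x+\hat Su)$. Since $|S|$ is bounded below, $|x|\to\infty$. The functions
$$F_t(z):=\ell(t|z|)F(\hat z,\hat S)/\ell(t)$$
converge to $F(z,\hat S)$ with two derivatives, locally uniformly in $z\ne0$. They are bounded by $C(1+|z|)^{a+1/2}$.

In both cases of the proposition,
$$\alpha(x,x+SU)(1+|u|)^{a+1/2}\le C(1+|u|)^{\beta-1/4}.\tag{19}$$
In the second case, this uses (2) and $d\ge2$. For fixed $\delta\le1/2$, the event $\{|u|>\delta\}$ therefore contributes $O(t^{-p})$ to the normalised expectations below. For a Gaussian proposal, it contributes less than any power of $1/t$.

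*The move of $x$.* By the symmetry of $u$,
$$\frac{P_S\psi-\psi}{|S|^\theta\ell(t)}=\mathbb E\Big[\big(F_t(\hat x+\hat Su)-F_t(\hat x)\big)\alpha(x,x+SU)-\nabla F_t(\hat x)\cdot\hat Su\,\mathbf 1\{|u|\le\delta\}\Big].$$
On $\{|u|\le\delta\}$, the integrand is $O(|u|^2)$.

If $\beta<2$, the density of $u$ multiplied by $b(t)$ increases to $|u|^{-d-\beta}$. Dominated convergence, along any sequence for which $(\hat x,\hat S)$ converges, gives the first term of (7). The same domination gives the continuity of $\mathcal LF$.

If $\beta=2$, then by (5) the integrand for small $u$ is
$$\tfrac12u^T\hat S^T\nabla^2F\,\hat Su-(\nabla F\cdot\hat Su)(g\cdot u)_-+o(|u|^2).$$
We have $\mathbb E[(y\cdot\hat U)(g\cdot\hat U)_-]=-y\cdot g/(2d)$. Moreover, $\mathbb E[|u|^2;|u|\le\delta]\sim2d/b(t)$, and the contribution of $\{|u|>\delta\}$ is $o(1/b(t))$. Letting $t\to\infty$ and then $\delta\to0$ gives the first term of (7).

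For a Student target, the error in (5) is $O(|u|^2+|u|/|x|)$. If also $q$ is Gaussian, $F$ is smooth and $\ell(t)=t^a$ for large $t$, the remainder above is $O(|u|^3+|u|^2/t)$. The $o(1)$ in (7) is then $O(1/t)$.

*The update of $S$.* Let $\partial\psi(y,S)[B]$ be the derivative of $\psi(y,S(I+\epsilon B))$ at $\epsilon=0$. By (R3),
$$\psi(X_n,S_n)-\psi(X_n,S)=\tfrac12\eta_n(\alpha_n-\alpha_*)\,\partial\psi(X_n,S)[\hat U_n\hat U_n^T]+O\big(\eta_n^2(|S|^\theta+\psi(X_n,S))\big).$$
Replace $\alpha_n$ by one and $X_n$ by $x$ in the main term. On $\{|u|\le1/2\}$, the error is $O(\eta_n|S|^\theta\ell(t)|u|)$, and (19) controls the complement. The mean error is thus $O(\eta_n|S|^\theta\ell(t)e(t))$. Finally, $\mathbb E\hat U\hat U^T=I/d$ and
$$\partial\psi(x,S)[I]=|S|^\theta\big(\theta\ell(t)-t\ell'(t)\big)F(\hat x,\hat S).$$
This gives the remaining terms of (7). ∎

## Appendix B. Homogeneous drift functions

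The proof is a duality argument in the spirit of Donsker and Varadhan [6].

*Proof of Proposition 13.* By continuity and a partition of unity, it suffices to treat a single matrix $S$. Replacing $\pi_\infty$ by $\pi_\infty\circ S$, we may take $S=I$. Write $\mathcal L=\mathcal L_I$. If $\beta=2$, then $\mathcal L|x|^a=a(a-2-\nu)|x|^{a-2}$, and we are done.

Let $\beta<2$, and put $k(x,y):=\alpha_\infty(x,y)|x-y|^{-d-\beta}$. Let $\langle\cdot,\cdot\rangle$ be the inner product on the unit sphere with weight $\pi_\infty$. If $F$ and $F'$ are $C^2$ and homogeneous, with degrees greater than $-d$ that sum to $\beta+\nu$, then
$$\langle\mathcal LF,F'\rangle=\langle F,\mathcal LF'\rangle.\tag{20}$$

Indeed, the measure
$$\big(F'(x)F(y)-F(x)F'(y)\big)\pi_\infty(x)k(x,y)\,dx\,dy$$
is antisymmetric and invariant under dilations. Its integral over $\{|x-y|>\epsilon\max(|x|,|y|)\}$, modulo dilations, is therefore zero. Compute this integral on the section $|x|=1$. Replacing the cut-off by $|x-y|>\epsilon$ changes it by $O(\epsilon^{2-\beta})$, and (20) follows.

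Put $s:=(\beta+\nu)/a$, and let $\varsigma$ be the sign of $s-1$. Suppose that no positive $F$ of degree $a$ satisfies $\varsigma\mathcal LF<0$. Separate the convex cone of the functions $\varsigma\mathcal LF$ from the open cone of negative continuous functions on the sphere. The Hahn–Banach theorem gives a random unit vector $\Theta$ such that
$$\varsigma\,\mathbb E\,\mathcal LF(\Theta)\ge0\qquad\text{for all }C^2\text{ functions }F\ge0\text{ of degree }a.\tag{21}$$
If $s<1$, then $\Theta$ has full support. Otherwise, a non-zero $F$ vanishing near the support would violate (21).

Let $O$ be an independent random rotation with a smooth density that is positive near the identity and supported within distance $\epsilon$ of it. Then $O\Theta$ has density $\varphi\pi_\infty$ on the sphere, with $\varphi\in C^2$. If $s<1$, then $\varphi>0$.

We have $\mathcal L(F\circ O)(x)=\mathcal L^OF(Ox)$, where $\mathcal L^O$ is the operator associated with $\pi_\infty\circ O^{-1}$. The function $\log(\pi_\infty\circ O^{-1}/\pi_\infty)$ is homogeneous of degree zero, with $C^1$ norm $O(\epsilon)$ on the sphere. So, for $|x|=1$, the kernel of $\mathcal L^O$ differs from $k$ by at most $C\epsilon\min\{1,|x-y|\}k$.

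Fix a positive $F$. Put $z:=F(y)/F(x)-1$ and
$$Q(x):=\int\min\{|z|,z^2\}\,k(x,y)\,dy .$$
Note that $|z|\min\{1,|x-y|\}\le\min\{|z|,z^2\}+\min\{1,|x-y|^2\}$. Applying (21) to $F\circ O$ and averaging over $O$, we obtain
$$0\le\varsigma\langle\mathcal LF,\varphi\rangle+C\epsilon\langle F(Q+1),\varphi\rangle.\tag{22}$$

We also have $Q\ge c$ on the sphere, with $c$ independent of $F$. Indeed, $F(2y)=2^aF(y)$, so for each $y$ with $2\le|y|\le3$, the quantity $|z|$ is bounded below at $y$ or at $2y$.

Now choose $F:=(\varphi+\delta)^{1/(s-1)}$ on the sphere, with $\delta>0$. We have
$$sF^{s-1}\mathcal LF=\mathcal L(F^s)-F^s\int\big((1+z)^s-1-sz\big)k\,dy,$$
and $\varsigma((1+z)^s-1-sz)\ge c\min\{|z|,z^2\}$. Since $F^s$ has degree $\beta+\nu$, (20) gives $\langle\mathcal L(F^s),1\rangle=0$. With $F'=|x|^{\beta+\nu-a}$, it also gives $|\langle\mathcal LF,1\rangle|\le C\langle F,1\rangle$.

Substituting $\varphi=F^{s-1}-\delta$ in (22), we get
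$$0\le\big\langle F^s,\,-cQ+C\epsilon(Q+1)\big\rangle+C\delta\langle F,1\rangle .$$
For small fixed $\epsilon$, this implies $\langle F^s,1\rangle\le C\delta\langle F,1\rangle$. As $\delta\to0$, $F$ converges uniformly on the sphere to a bounded non-zero function. This is a contradiction. ∎

## Appendix C. Averages over windows

*Proof of Proposition 14.* The first claim follows from the Robbins–Siegmund theorem applied to $W_n/n^{1+\epsilon}$, started at an arbitrary time and stopped when the drift inequality first fails.

For the second claim, increase $\lambda_0$ slightly, so that $W_k\le k^{\lambda_0}$ eventually. Fix $n$, and set $y_k$ to zero from the first time $k\ge n$ at which this bound or the drift inequality fails. Put $L:=\lceil(2n)^{\lambda_0}\rceil$, and cover the window by $m\asymp n^{\lambda-\lambda_0}$ consecutive blocks of length $L$.

At any time in a block, optional stopping bounds the conditional mean of the remaining sum of the $y_k$ in that block, including the current term, by $C_1L$, where $C_1:=1+C$. As in Khasminskii's lemma, expanding the $j$th power of the block sum bounds its conditional $j$th moment by $j!\,(C_1L)^j$. The conditional mean of $\exp\big(\sum_{\text{block}}y_k/(2C_1L)\big)$ is therefore at most two.

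It follows that the sum over all $m$ blocks exceeds $2C_1Lm$ with probability at most $(2/\mathrm e)^m$. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Proposition 15.* We freeze the matrix for a fixed number of steps, as in [12]. We may assume $\pi(H(\cdot,S))=0$. Fix $m\ge1$. The sequence $H_{k+m}-\mathbb E_kH_{k+m}$ splits into $m$ sequences of bounded martingale differences, so its window averages tend to zero.

For $i\le m$, we have $S_k^{-1}S_{k+i}=I+O(m\eta_k)$. The corresponding proposal laws are therefore close in total variation. Hence
$$\mathbb E_kH_{k+m}-\big(P_{S_k}^mH(\cdot,S_k)\big)(X_k)\to0,$$
uniformly for $S_k$ in a compact set.

Since $\pi$ and $q$ are positive, $\|P_S^m(x,\cdot)-\pi\|_{TV}$ decreases to zero for every $(x,S)$ [14]. This distance is continuous in $(x,S)$, because $P_S^m(x,\cdot)$ is the sum of the atom $(1-\bar\alpha)^m\delta_x$ and a density that depends continuously on $(x,S)$ in $L^1$. By Dini's theorem, the convergence is uniform on compact sets. Letting $m\to\infty$ and using $\lambda$-tightness proves the claim. ∎

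## References

[1] C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.* 16 (2006) 1462–1505.

[2] C. Andrieu, V. B. Tadić and M. Vihola. On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. *Ann. Appl. Probab.* 25 (2015) 1–45.

[3] S. Artstein-Avidan and D. Katzin. Isotropic measures and maximizing ellipsoids: between John and Loewner. arXiv:1612.01128.

[4] Y. Atchadé and G. Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli* 16 (2010) 116–154.

[5] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Springer, 1999, 1–68.

[6] M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA* 72 (1975) 780–783.

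[7] H. Haario, E. Saksman and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli* 7 (2001) 223–242.

[8] S. F. Jarner and G. O. Roberts. Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scand. J. Statist.* 34 (2007) 781–815.

[9] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[10] P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

[11] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

[12] G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44 (2007) 458–475.

[13] E. Saksman and M. Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.* 20 (2010) 2178–2203.

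[14] L. Tierney. Markov chains for exploring posterior distributions. *Ann. Statist.* 22 (1994) 1701–1762.

[15] M. Vihola. On the stability and ergodicity of adaptive scaling Metropolis algorithms. *Stochastic Process. Appl.* 121 (2011) 2839–2860.

[16] M. Vihola. Robust adaptive Metropolis algorithm with coerced acceptance rate. *Statist. Comput.* 22 (2012) 997–1008. arXiv:1011.4381.

[17] H. Wang, J. Jiang, J. Liu and J. Li. Gradient-free MCMC exploiting low-dimensional Gaussian and nonGaussian posterior structure. arXiv:2611.31792.
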